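# Design-Free Selection and Prediction in Gaussian Mixed Models with Correlated Random Effects, with Application to Tuning Several Ridge Penalties

Claude

*Autonomous unpublished manuscript*

**Keywords:** Linear mixed model; Variable selection; Empirical best predictor; Oracle inequality; Ridge regression

## Abstract

Penalized likelihood is the usual tool for selecting fixed and random effects, and its theory assumes a well conditioned design. We show that optimal risk bounds need no condition on the design. Consider any Gaussian model whose mean and covariance are polynomials of degree at most $a$ in $k$ parameters, $s$ of them nonzero. This includes nested and crossed mixed models with unstructured, sparse Cholesky, factor or Kronecker covariance. We construct an estimator whose error in an affine invariant loss is at most $Cs\log(8ak/s)$, with $C$ absolute. If the error variance $\sigma^2$ is known, its total prediction risk exceeds that of the oracle predictor by at most $\sigma^2$ times this amount. The bound does not involve the sample size, the cluster sizes, the collinearity or the size of the effects, and its order is optimal over this class of models. The estimator solves a min–max problem, for which we give no efficient algorithm. Maximum likelihood cannot replace it: with two correlated random effects, its excess risk can be proportional to the sample size $N$. The same technique gives the worst-case price of tuning $k$ ridge penalties for an arbitrary signal in Gaussian noise of known variance. One penalty is known to cost $O(\sigma^2)$. For $k\ge2$ and $N\ge Ck$, the price has order $\sigma^2k\log(N/k)$.

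## 1 Introduction

Linear mixed models (LMM) are often fitted to unbalanced data with many strongly correlated covariates. Sidi, Ritov and Ungar (2017) met this situation when pooling crowd forecasts. They proposed an elastic net penalty on the fixed effects and on a Cholesky factor of the random effects covariance. It has four tuning parameters, chosen by a BIC that counts the nonzero coordinates of the estimate. Their theory concerns a local maximizer, and it assumes a nonsingular information matrix and bounded third derivatives. Such conditions deteriorate under the collinearity that motivates the method.

Two questions lie behind their proposal. Does the number of nonzero parameters measure the cost of fitting a mixed model, however collinear the design and however correlated the random effects? And what is the cost of tuning several penalties instead of one?

For Gaussian models we answer the first question positively, with the usual logarithmic factor for selection. The answer holds for every polynomial covariance structure, identifiable or not. It requires a new estimator, because the likelihood fails in this generality. We answer the second question for ridge penalties, where the worst-case cost jumps from a constant to $\log N$ as soon as there are two of them.

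Both answers come from one geometric fact. Let $V(t)z=u(t)$ be a family of linear systems that depends polynomially on $t$, with $V(t)\succeq I/4$. The metric entropy of the solutions is controlled by the number of parameters, the degree and $\|I-V(t)^{-1}\|_F$. The size and the condition number of $V(t)$ do not enter.

Section 2 gives the model and earlier work, and Section 3 its polynomial form. Sections 4 and 5 define the two procedures. Section 6 states their guarantees and the lower bounds. Section 7 studies a case where the likelihood fails, and Section 8 concludes. Proofs are in the Appendix.

## 2 Model

We observe $y\in\mathbb R^N$ from

$$y=f+\epsilon,\qquad f=X\beta+Zb,\qquad b\sim N(0,I_m\otimes D),\qquad \epsilon\sim N(0,\sigma^2I),\tag{1}$$

with $b$ and $\epsilon$ independent. There are $p$ fixed effects, and $q$ random effects for each of $m$ subjects. The matrices $X$ and $Z$ are known and arbitrary. In particular, $Z$ need not be block diagonal.

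An oracle who knows the parameters predicts $f$ by $E(f\mid y)$. The *excess risk* of a predictor $\hat f$ is

$$E\|\hat f-f\|^2-E\|E(f\mid y)-f\|^2=E\|\hat f-E(f\mid y)\|^2.\tag{2}$$

This is a total over all $N$ observations.

Bondell et al. (2010), Schelldorfer et al. (2011) and Fan and Li (2012) analyze penalized likelihoods for (1) under information or eigenvalue conditions. For variance components, Jiang (1996) obtains consistent roots of the restricted likelihood equations. Jiang (1997) treats the global maximizer for balanced designs, and shows that it can be inconsistent for unbalanced ones.

Efron and Morris (1972) compute the excess risk of an empirical Bayes rule for an unstructured $D$ in a balanced design. Das et al. (2004) expand the prediction error to second order under regularity conditions. Dicker and Erdogdu (2017) give finite sample bounds for two variance components, with constants that depend on the design and the parameter. Ekvall and Bottai (2025) give finite sample normal approximations for the score, allowing singular $D$.

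The closest bounds that are free of both the design and the dimension concern one tuning parameter. Kneip (1994) proves an oracle inequality for totally ordered families of smoothers. Bellec and Yang (2020) reduce its remainder to $C\sigma^2$, and pay a further logarithm of the number of families for a finite union. Smoothers with several parameters are generally neither ordered nor commuting. The bounds of Arlot and Bach (2009), Solnon et al. (2012) and Bellec (2018) apply to them at the cost of a logarithm of the grid size or of $N$.

| Research | Covariance structure | Guarantee | Design |
|---|---|---|---|
| Bondell et al. (2010), Sidi et al. (2017) | Unstructured | Consistent local maximizer | Regular |
| Efron and Morris (1972) | Unstructured | Exact excess risk | Balanced |
| Dicker and Erdogdu (2017) | Two components | Finite sample estimation error | Enters the constants |
| Bellec and Yang (2020) | One parameter | Finite sample regret | Arbitrary |
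| This paper | Any polynomial | Finite sample estimation error and regret | Arbitrary |

Table 1: Guarantees for mixed models and the corresponding smoothers.

## 3 Polynomial Reparameterization of the Linear Mixed Model

Following Chen and Dunson (2003), write $D=\Lambda\Gamma\Gamma'\Lambda$. Here $\Lambda=\mathrm{diag}(d_1,\dots,d_q)$ is nonnegative, and $\Gamma$ is unit lower triangular with free entries $\gamma$. Put $\phi=(\beta,d,\gamma)$, a vector of length $k=p+q(q+1)/2$. The mean and covariance of $y$ are polynomials of degree at most four in $\phi$. We use nothing else about (1), so we work under the following conditions.

**C1** The parameter set $\Theta\subset\mathbb R^k$ is semialgebraic. The entries of $\mu_\phi\in\mathbb R^N$ and of the symmetric matrix $V_\phi$ are polynomials of degree at most $a\ge1$ in $\phi$, and $V_\phi\succ0$ on $\Theta$. We write $P_\phi=N(\mu_\phi,V_\phi)$.

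**C2** We have $y=f+\epsilon$, where $\epsilon\sim N(0,\sigma^2I)$ is independent of $f$ and $\sigma>0$ is known. Also $V_\phi=K_\phi+\sigma^2I$ with $K_\phi\succeq0$ on $\Theta$.

C1 also holds for factor covariances $D=FF'+\mathrm{diag}(v)$, for Kronecker products, and for sums of such terms over crossed grouping factors. It allows $\sigma^2$ to be a coordinate of $\phi$. C2 is needed only for prediction.

Let $\eta_\phi=V_\phi^{-1}(y-\mu_\phi)$. Under C2, the predictor and the smoother matrix at $\phi$ are

$$f_\phi=y-\sigma^2\eta_\phi,\qquad A_\phi=I-\sigma^2V_\phi^{-1}.$$

If $f\sim N(\mu_\phi,K_\phi)$, then $f_\phi=E(f\mid y)$.

We compare two parameters by

$$
\begin{aligned}
\mathcal L(\phi,\psi)&=\mathrm{tr}\big[\{(V_\phi+V_\psi)^{-1}(V_\phi-V_\psi)\}^2\big]+2(\mu_\phi-\mu_\psi)'(V_\phi+V_\psi)^{-1}(\mu_\phi-\mu_\psi),\\
\mathcal E(\phi,\psi)&=2(\eta_\phi-\eta_\psi)'(V_\phi^{-1}+V_\psi^{-1})^{-1}(\eta_\phi-\eta_\psi).
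\end{aligned}
$$

Both are invariant under invertible affine transformations of $y$. The loss $\mathcal L$ is equivalent to the Kullback–Leibler divergence when the two covariances are within a constant factor of each other. In general, each eigenvalue contributes at most one to its first term. The loss $\mathcal E$ controls prediction. Under C2 we have $V_\phi^{-1}+V_\psi^{-1}\preceq2\sigma^{-2}I$, and so

$$\|f_\phi-f_\psi\|^2\le\sigma^2\mathcal E(\phi,\psi).\tag{3}$$

## 4 Simultaneous Variable Selection and Estimation via Pairwise Comparisons

The likelihood gives an unbounded reward to a covariance that collapses in a direction where the residual happens to vanish. To prevent this, we test a candidate $\phi$ against a rival $\psi$ by moving only part of the way towards the rival. Define

$$\mu_{\phi\psi}=\tfrac14\mu_\phi+\tfrac34\mu_\psi,\qquad V_{\phi\psi}=\tfrac14V_\phi+\tfrac34V_\psi,$$

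$$S(\phi,\psi)=(y-\mu_\phi)'V_\phi^{-1}(y-\mu_\phi)-(y-\mu_{\phi\psi})'V_{\phi\psi}^{-1}(y-\mu_{\phi\psi}).$$

The expectation of this statistic under $P_\phi$ is explicit:

$$E_\phi S(\phi,\psi)=N-\mathrm{tr}(V_{\phi\psi}^{-1}V_\phi)-(\mu_{\phi\psi}-\mu_\phi)'V_{\phi\psi}^{-1}(\mu_{\phi\psi}-\mu_\phi).$$

The evidence that $\psi$ provides against $\phi$ is

$$T(\phi,\psi)=S(\phi,\psi)-E_\phi S(\phi,\psi)-\tfrac14\mathcal L(\phi,\psi).$$

Let $s(\phi)=\max(1,\|\phi\|_0)$ and $h(s)=s\log(8ak/s)$. For an absolute constant $\kappa\ge1$, fixed in the proof of Theorem 1, put

$$\Upsilon(\phi)=\sup_{\psi\in\Theta}\{T(\phi,\psi)-\kappa h(s(\psi))\}_+ .$$

The estimator is any measurable $\hat\phi\in\Theta$ such that

$$\Upsilon(\hat\phi)+\kappa h(s(\hat\phi))\le\inf_{\phi\in\Theta}\{\Upsilon(\phi)+\kappa h(s(\phi))\}+1.\tag{4}$$

A measurable choice exists because the criterion is semialgebraic.

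Estimation by pairwise tests, including comparison with a mixture of the two candidates, is the approach of Birgé (2006) and Baraud et al. (2017). Here the mixture is of moments, and the data are a single dependent vector.

## 5 Tuning Parameters Selection

A mixed model can also serve only as a source of smoothers, with no belief that $f$ was drawn from it. The main example is ridge regression with a separate penalty for each block of covariates:

$$\min_{\beta_1,\dots,\beta_k}\ \Big\|y-\sum_{j=1}^kX_j\beta_j\Big\|^2+\sum_{j=1}^k\lambda_j\|\beta_j\|^2.\tag{5}$$

Its fit is $f_\phi$, with $\mu_\phi=0$, $K_\phi=\sum_j\phi_jX_jX_j'$ and $\phi_j=\sigma^2/\lambda_j$.

For this problem we apply the $Q$-aggregation of Dai et al. (2014) and Bellec (2018) to the whole continuous family. For a finitely supported probability measure $\pi$ on $\Theta$, let $f_\pi=\int f_\psi\,d\pi(\psi)$ and

$$Q(\pi)=\|y-f_\pi\|^2+2\sigma^2\int\mathrm{tr}A_\psi\,d\pi(\psi)+\frac12\int\|f_\psi-f_\pi\|^2\,d\pi(\psi).$$

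Choose $\hat\pi$ measurably with $Q(\hat\pi)\le\inf Q+\sigma^2$, and set $\tilde f=f_{\hat\pi}$.

## 6 Finite Sample Theory

Throughout, $c$, $C$ and $C_1$ are positive absolute constants. The values of $c$ and $C$ may change between occurrences.

**Theorem 1.** *Assume C1. Let $y\sim P_\phi$ with $\phi\in\Theta$, and let $s=s(\phi)$. For every $x\ge0$, with probability at least $1-e^{-x}/(4k)$,*

$$\mathcal L(\hat\phi,\phi)+\mathcal E(\hat\phi,\phi)\le C_1\Big\{s\log\frac{8ak}{s}+x\Big\}.$$

*With probability at least $1-1/(4k)$, this holds with $x=0$ and also $s(\hat\phi)\le s$.*

Call coordinate $j$ detectable if $\mathcal L(\psi,\phi)>C_1h(s)$ for every $\psi\in\Theta$ with $s(\psi)\le s$ and $\psi_j=0$. On the last event of the theorem, every detectable coordinate is selected. If $\phi\ne0$ and all its nonzero coordinates are detectable, its support is recovered exactly.

**Theorem 2.** *Assume C1 and C2. Let $f$ be any Gaussian vector, and let $P_0$ be the law of $y$. The excess risk (2) of $f_{\hat\phi}$ is at most*

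$$C\sigma^2\inf_{\phi\in\Theta}\Big\{\mathrm{KL}(P_0\|P_\phi)+s(\phi)\log\frac{8ak}{s(\phi)}\Big\}.$$

If (1) holds with $s$ nonzero coordinates in $(\beta,d,\gamma)$, the excess risk is therefore at most $C\sigma^2s\log(ek/s)$. Without sparsity it is at most $C\sigma^2(p+q^2)$. For a covariance with $r\ge1$ factors it is at most $C\sigma^2(p+qr)$. These bounds hold for all $X$, $Z$, $N$ and parameter values.

The next result makes no assumption on the signal.

**Theorem 3.** *Assume C1 and C2, and let $f\in\mathbb R^N$ be fixed. For every $\phi\in\Theta$ and $x\ge0$, with probability at least $1-e^{-x}$,*

$$\|\tilde f-f\|^2\le\|f_\phi-f\|^2+C\sigma^2\Big[k\log\Big\{2a\Big(1+\frac{\mathrm{tr}A_\phi^2}{k}\Big)\Big\}+x\Big].$$

Conditioning on $f$ extends this to random effects with any distribution, provided they are independent of $\epsilon$. The remainder involves only the effective degrees of freedom of the comparator, and $\mathrm{tr}A_\phi^2\le N$.

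Both prediction bounds have the right worst-case order.

**Theorem 4.** *(a) For all positive integers $a$ and $s\le k$, there is a family satisfying C1 and C2 in which every predictor has excess risk at least $c\sigma^2s\log(8ak/s)$ at some $\phi$ with $s(\phi)\le s$.*

*(b) For all $k\ge2$ and $N\ge Ck$, there are matrices $X_1,\dots,X_k$ in (5) such that every estimator $\hat f$ satisfies*

$$\sup_{f\in\mathbb R^N}\Big\{E\|\hat f-f\|^2-\inf_\phi E\|f_\phi-f\|^2\Big\}\ge c\sigma^2k\log(N/k).$$

Thus the cost-free tuning found by Bellec and Yang (2020) stops at one penalty. By Theorem 2, the cost is again $O(\sigma^2)$ per penalty when the coefficients are drawn from the corresponding Gaussian model.

## 7 Case Study: Two Correlated Random Effects

Take $\sigma=1$, no fixed effects and $q=2$. There are $m+1$ independent subjects with two observations each, so $N=2(m+1)$. Their designs are

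$$Z_0=\sqrt\tau\,I_2,\qquad Z_1=\dots=Z_m=I_2,$$

and the true covariance is $D=I_2$. The likelihood and the restricted likelihood coincide.

**Theorem 5.** *Let $m\ge C$. Fix a nonnegative penalty that does not depend on $\tau$ and stays bounded when $D$ does. For all sufficiently large $\tau$, the plug-in predictor at any $\hat D$ that maximizes the penalized log-likelihood to within one has excess risk at least $N/100$.*

The theorem covers maximum likelihood, the BIC penalty, and an elastic net penalty on $d$ with fixed tuning parameters. For the same model, Theorem 2 bounds the excess risk of $f_{\hat\phi}$ by an absolute constant.

The example is extreme, since the proof takes $\tau$ exponentially large in $m$. It shows that these likelihood methods admit no design-free bound in terms of the number of parameters alone.

## 8 Discussion

In a Gaussian mixed model, the cost of not knowing the parameters is bounded by a parameter count and a selection term. Collinearity, imbalance and nearly singular covariances may make individual coordinates undetectable, but they do not increase this bound. If the random effects distribution is arbitrary, the best predictor in the family can still be matched, at a logarithmic cost that is unavoidable in the worst case.

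The results have three limitations. They are statistical: we give no efficient algorithm for either procedure, and the constants, including $\kappa$, are not calibrated for practice. The errors are Gaussian, and their variance is known in the prediction results. Finally, Theorem 3 concerns smoothers such as (5), and does not cover the tuning of $\ell_1$ penalties.

## A Appendix: Proofs

For matrices, $\|\cdot\|$ is the operator norm. For random variables, $\|\cdot\|_\nu$ is the $L^\nu$ norm, with $\nu\ge1$. The vectors $\xi$ and $\zeta$ are independent and standard normal. We use four published facts.

**F1** (Two-homogeneous Bézout bound; Morgan and Sommese, 1987.) A system of $\ell+M$ polynomial equations in $(t,v)\in\mathbb C^\ell\times\mathbb C^M$, each of degree at most $b$ in $t$ and at most one in $v$, has at most $b^\ell\binom{\ell+M}{\ell}$ isolated solutions.

**F2** (Lelong's inequality and the degree bound; Chirka, 1989, Chapter 3.) Let $Y\subset\mathbb C^N$ be an irreducible algebraic variety of dimension $n\ge1$. Its $2n$-dimensional volume inside a ball of radius $r$ is at most $\deg(Y)\,\pi^nr^{2n}/n!$. It is at least $\pi^nr^{2n}/n!$ if the center lies on $Y$.

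**F3** (Maurey–Pisier inequality; Pisier, 1986.) For finitely many polynomials $F_j$,

$$\big\|\max_j|F_j(\xi)-EF_j(\xi)|\big\|_\nu\le\frac\pi2\big\|\max_j|\zeta'\nabla F_j(\xi)|\big\|_\nu .$$

**F4** (Dudley's bound with Gaussian concentration; Boucheron et al., 2013.) Let $\mathcal Z$ be a finite set of vectors of norm at most $\rho$, and let $H\ge1$. Suppose that for each $\delta\in(0,1]$ it has a $\delta\rho$-net of log-cardinality at most $H\log(e/\delta)$. Then $\|\max_{z\in\mathcal Z}|\zeta'z|\|_\nu\le C\rho\sqrt{H+\nu}$.

### A.1 Entropy of the solutions of a polynomial family of systems

Bounding entropy by algebraic degree is classical; see Yomdin and Comte (2004). The point of the first lemma is that its bound grows like $(M/\ell)^\ell$ in the size $M$ of the system.

**Lemma 1.** *Let $G(t)$ be an $M\times M$ matrix, $g(t)$ an $M$-vector and $W(t)$ an $N\times M$ matrix, all polynomial of degree at most $b\ge1$ in $t\in\mathbb R^\ell$. Put $F(t)=W(t)G(t)^{-1}g(t)$ where $\det G(t)\ne0$. A set of values of $F$ that lies in a ball of radius $\rho$ and has pairwise distances above $2\varepsilon$ has at most*

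$$b^\ell\binom{\ell+M}{\ell}(1+\rho/\varepsilon)^{2\ell}$$

*elements.*

*Proof.* Extend $F$ to $U=\{t\in\mathbb C^\ell:\det G(t)\neq0\}$, which we may assume is nonempty. The Zariski closure $Y$ of $F(U)$ is irreducible, of dimension $n\le\ell$. If $n=0$ there is nothing to prove.

Over a dense Zariski open subset $Y_0$ of $Y$, the fibers of $F$ are nonempty and have dimension $\ell-n$. A generic affine subspace $L\subset\mathbb C^N$ of codimension $n$ meets $Y$ in exactly $\deg Y$ points, all in $Y_0$. A generic affine subspace $L_1\subset\mathbb C^\ell$ of codimension $\ell-n$ meets the fiber over each of these points in a nonempty finite set. Consider the $M+\ell$ equations

$$G(t)v=g(t),\qquad W(t)v\in L,\qquad t\in L_1.$$

In the open set $U\times\mathbb C^M$ they have finitely many solutions, and at least $\deg Y$ of them. These solutions are isolated, so F1 gives $\deg Y\le b^\ell\binom{\ell+M}{\ell}$.

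The balls of radius $\varepsilon$ around the given values are disjoint and lie in a ball of radius $\rho+\varepsilon$. By F2, there are at most $\deg(Y)(1+\rho/\varepsilon)^{2n}$ of them. $\square$

The next lemma removes the dependence on $N$. It replaces a large system by a small one, using a Gaussian sketch as in Halko et al. (2011).

**Lemma 2.** *Let the symmetric matrix $V(t)$ and the vector $u(t)$ be polynomial of degree at most $a$ in $t\in\mathbb R^\ell$. For $R\ge\ell$, put*

$$\mathcal T_R=\{t:\ V(t)\succeq I/4,\ \ \|I-V(t)^{-1}\|_F^2\le R\}.$$

*Let $\rho>0$ and $0<\delta\le1$. Suppose that the vectors $z_j=V(t_j)^{-1}u(t_j)$, with $t_1,\dots,t_J\in\mathcal T_R$, have norms at most $\rho$ and pairwise distances above $\delta\rho$. Then*

$$\log J\le C\ell\log\frac{2aR}{\ell\delta}.$$

*Proof.* Rescale $u$ so that $\rho=1$. Let $\omega=\delta/24$ and $M=\lceil8R/\omega^2\rceil+2$. Let $\Omega$ be an $N\times M$ matrix of independent standard normal variables. Define $\Delta(t)=V(t)-I$ and

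$$W(t)=[\,u(t),\ \Delta(t)\Omega\,].$$

Fix one $t_j$ and drop it from the notation. We first show that $z$ is close to the range of $W$ in the norm $\|w\|_V=(w'Vw)^{1/2}$.

The eigenvalues $\lambda$ of $\Delta$ satisfy $\sum\lambda^2/(1+\lambda)^2\le R$. If $|\lambda|>\omega$, then $|\lambda|/(1+\lambda)\ge\omega/2$. Hence the number $n_1$ of such eigenvalues is at most $4R/\omega^2$. Let the columns of $O$ be corresponding orthonormal eigenvectors, and let $\Delta_0=\Delta(I-OO')$. Then $\|\Delta_0\|\le\omega$ and $\|\Delta_0\|_F^2\le4R$.

Put $v=(O'\Omega)^+O'z$, or $v=0$ if $n_1=0$. Almost surely $O'(z-\Omega v)=0$. The mean of an inverse Wishart matrix gives

$$E\|v\|^2=\frac{\|O'z\|^2}{M-n_1-1}\le\frac{\omega^2}{4R}.$$

Since $u=z+\Delta z$,

$$(u-\Delta\Omega v)-z=\Delta(z-\Omega v)=\Delta_0(z-\Omega v).$$

The matrix $\Delta_0\Omega$ is independent of $O'\Omega$, and hence of $v$. The last vector therefore has expected squared norm

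$$\|\Delta_0z\|^2+\|\Delta_0\|_F^2\,E\|v\|^2\le2\omega^2 .$$

It lies in a subspace on which $V\preceq2I$. By Markov's inequality, with probability at least $1/2$ the squared $V$-distance from $z$ to the range of $W$ is at most $8\omega^2$. We can thus fix one $\Omega$ for which this holds for at least $J/2$ indices $j$.

For $\tau>0$ define

$$F(t)=W(W'VW+\tau I)^{-1}W'u .$$

At $t_j$ we have $W'u=W'Vz_j$. So as $\tau\to0$, $F(t_j)$ tends to the $V$-orthogonal projection of $z_j$ on the range of $W$. Since $\|w\|\le2\|w\|_V$, a small enough $\tau$ gives $\|F(t_j)-z_j\|\le6\omega=\delta/4$ for all the retained indices.

These values of $F$ have norms at most 2 and pairwise distances above $\delta/2$. Lemma 1, with degree $3a$ and $M+1$ linear unknowns, gives

$$\frac J2\le(3a)^\ell\binom{\ell+M+1}{\ell}\Big(1+\frac8\delta\Big)^{2\ell}\le\Big(\frac{CaR}{\ell\delta^4}\Big)^\ell.\qquad\square$$

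### A.2 A uniform bound for quadratic forms

The next proof bounds a supremum in terms of itself, as in Krahmer et al. (2014). It needs only the entropy of sets of vectors, which Lemma 2 supplies.

**Lemma 3.** *Let $V(t)$ and $u(t)$ be as in Lemma 2, and let $\mathcal T\subset\{t:V(t)\succeq I/4\}$. Fix a symmetric matrix $A_*$ with $\|A_*\|\le1$. Define*

$$B_t=I-V(t)^{-1}-A_*,\qquad c_t=V(t)^{-1}u(t),\qquad g_t(w)=c_t+B_tw,$$

$$e_t=\|c_t\|^2+\|B_t\|_F^2,\qquad H=\ell\log\{2a(1+\|A_*\|_F^2/\ell)\}.$$

*For $\varepsilon\in(0,1]$ and $x\ge0$, with probability at least $1-e^{-x}$, all $t\in\mathcal T$ satisfy*

$$|\xi'g_t(\xi)-\mathrm{tr}B_t|+\big|\|g_t(\xi)\|^2-e_t\big|\le\varepsilon e_t+C_\varepsilon(H+x),\tag{6}$$

*where $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Both sides of (6) are continuous in $t$, so it suffices to treat finite $\mathcal T$. Note that $\|B_t\|\le4$.

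Fix $r\ge\ell$ and consider only those $t$ with $e_t\le r$. They lie in $\mathcal T_R$ with $R=2r+2\|A_*\|_F^2$. Put $H_r=\ell\log(2aR/\ell)$. Let $Y_r$ be the maximum of the left side of (6) over these $t$, or zero if there are none.

For a fixed vector $w$,

$$B_tw=V(t)^{-1}\{V(t)(I-A_*)w-w\}.$$

Thus both $B_tw$ and $g_t(w)$ have the form required by Lemma 2. Suppose that all $g_t(w)$ have norm at most $\rho$. A maximal separated subset of $\{g_t(w)\}$ is then a $\delta\rho$-net of log-cardinality at most $CH_r\log(e/\delta)$.

For each point $v$ of this net, Lemma 2 gives a $4\delta\rho$-net of $\{B_tv\}$ with the same bound on its size. The union of these nets is an $8\delta\rho$-net of $\{B_tg_t(w)\}$. Hence F4 gives

$$\big\|\max_t|\zeta'g_t(w)|\big\|_\nu+\big\|\max_t|\zeta'B_tg_t(w)|\big\|_\nu\le C\rho\sqrt{H_r+\nu}.\tag{7}$$

The functions $\xi'g_t(\xi)$ and $\|g_t(\xi)\|^2$ have means $\mathrm{tr}B_t$ and $e_t$. Their gradients are $g_t(2\xi)$ and $2B_tg_t(\xi)$. Moreover,

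$$\|g_t(\xi)\|\le\sqrt{r+Y_r},\qquad\|g_t(2\xi)\|=\|2g_t(\xi)-c_t\|\le3\sqrt{r+Y_r}.$$

Apply F3, and then (7) conditionally on $\xi$, with $w=2\xi$ and $w=\xi$. This gives

$$\|Y_r\|_\nu\le C\sqrt{H_r+\nu}\,\sqrt{r+\|Y_r\|_\nu}.$$

The left side is finite, so

$$\|Y_r\|_\nu\le C\sqrt{r(H_r+\nu)}+C(H_r+\nu).$$

Take $r_j=2^j\ell$ and $\nu_j=x+j+1$ for $j\ge0$. By Markov's inequality, $Y_{r_j}\le e\|Y_{r_j}\|_{\nu_j}$ for all $j$, except on an event of probability at most $\sum_je^{-\nu_j}\le e^{-x}$. We also have $H_{r_j}+\nu_j\le H+x+2\ell(j+1)$ and $\ell\le H/\log2$. Outside that event, therefore,

$$Y_{r_j}\le\frac\varepsilon4r_j+\frac C\varepsilon\{H+x+\ell(j+1)\}\le\frac\varepsilon2r_j+C_\varepsilon(H+x).$$

For a given $t$, take the least $j$ with $e_t\le r_j$. Then $r_j\le2e_t+\ell$, and (6) follows. $\square$

### A.3 The upper bounds

**Lemma 4.** *For all $y$, $\phi$ and $\psi$,*

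$$T(\phi,\psi)+T(\psi,\phi)\ge\tfrac38\{\mathcal L(\phi,\psi)+\mathcal E(\phi,\psi)\}.$$

*Proof.* All terms are affine invariant. We may therefore assume that $V_\phi=\mathrm{diag}(1-r_i)$ and $V_\psi=\mathrm{diag}(1+r_i)$, with $|r_i|<1$. Put $w=\mu_\psi-\mu_\phi$ and $z=\eta_\psi-\eta_\phi$. Then

$$\mathcal L=\sum_i(r_i^2+w_i^2),\qquad\mathcal E=\sum_i(1-r_i^2)z_i^2.$$

For $\alpha_0,\alpha_1>0$,

$$\alpha_0x_0^2+\alpha_1x_1^2-\frac{(\alpha_0x_0+\alpha_1x_1)^2}{\alpha_0+\alpha_1}=\frac{\alpha_0\alpha_1}{\alpha_0+\alpha_1}(x_0-x_1)^2.$$

Use this with $x_0=\eta_{\phi,i}$, $x_1=\eta_{\psi,i}$, $\alpha_0=(1-t)(1-r_i)$ and $\alpha_1=t(1+r_i)$. Summing over $i$ and over $t\in\{1/4,3/4\}$ gives

$$S(\phi,\psi)+S(\psi,\phi)=\frac38\sum_i\frac{(1-r_i^2)z_i^2}{1-r_i^2/4}\ge\frac38\mathcal E.$$

The formula for the expectation in Section 4 gives

$$-E_\phi S(\phi,\psi)-E_\psi S(\psi,\phi)=\sum_i\frac{\frac32r_i^2+\frac98w_i^2}{1-r_i^2/4}\ge\frac98\mathcal L.$$

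Add the two inequalities and subtract $\mathcal L/2$. $\square$

*Proof of Theorem 1.* We first bound $\Upsilon(\phi)$ under $P_\phi$. By affine invariance, assume that $\mu_\phi=0$, $V_\phi=I$ and $y=\xi$. This transformation preserves C1.

Fix a set of $\ell\ge1$ coordinates. Consider the $\psi\in\Theta$ supported on it, and let $t$ be the vector of these coordinates. Apply Lemma 3 with

$$V(t)=V_{\phi\psi}\succeq I/4,\qquad u(t)=2\mu_{\phi\psi},\qquad A_*=0.$$

Expanding the quadratic form shows that $S(\phi,\psi)-E_\phi S(\phi,\psi)=\xi'g_t(\xi)-\mathrm{tr}B_t$. Let $\lambda_i$ be the eigenvalues of $V_\psi$, and let $w_i$ be the coordinates of $\mu_\psi$ in its eigenbasis. Then

$$e_t=\sum_i\frac{9(\lambda_i-1)^2+36w_i^2}{(1+3\lambda_i)^2}\le18\sum_i\Big\{\frac{(\lambda_i-1)^2}{(1+\lambda_i)^2}+\frac{2w_i^2}{1+\lambda_i}\Big\}=18\,\mathcal L(\phi,\psi).$$

Take $\varepsilon=1/72$. With probability at least $1-e^{-x}$, all these $\psi$ satisfy

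$$T(\phi,\psi)\le C_2\{\ell\log(2a)+x\},$$

where $C_2\ge1$ is absolute. Set $\kappa=3C_2$.

Now replace $x$ by $x+2h(\ell)$ and take a union bound over all coordinate sets. We have $\ell\log(2a)\le h(\ell)$ and $\binom k\ell\le e^{h(\ell)}$. Also $h(1)\ge\log(8k)$, and $h(\ell+1)-h(\ell)>1$ for $\ell<k$. It follows that

$$P_\phi\{\Upsilon(\phi)>\kappa x\}\le e^{-x}\sum_{\ell=1}^ke^{-h(\ell)}\le\frac{e^{-x}}{4k},\qquad x\ge0.\tag{8}$$

By Lemma 4, the definition of $\Upsilon$ and (4), the following holds for every $y$ and every $\phi\in\Theta$:

$$
\begin{aligned}
\tfrac38\{\mathcal L(\hat\phi,\phi)+\mathcal E(\hat\phi,\phi)\}&\le\Upsilon(\hat\phi)+\kappa h(s(\phi))+\Upsilon(\phi)+\kappa h(s(\hat\phi))\\
&\le2\Upsilon(\phi)+2\kappa h(s(\phi))+1.
\end{aligned}\tag{9}
$$

Together with (8), this proves the first claim with $C_1=8\kappa$.

If $\Upsilon(\phi)=0$, then (4) gives $h(s(\hat\phi))\le h(s)+1$. The increments of $h$ exceed one, so $s(\hat\phi)\le s$. $\square$

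*Proof of Theorem 2.* Fix $\phi\in\Theta$ and write $\mathrm{KL}=\mathrm{KL}(P_0\|P_\phi)$. By (8), $E_\phi\exp\{\Upsilon(\phi)/(2\kappa)\}\le2$. The variational inequality for relative entropy then gives

$$E_0\Upsilon(\phi)\le2\kappa(\mathrm{KL}+\log2).$$

Since (9) holds for every $y$, (3) yields

$$E_0\|f_{\hat\phi}-f_\phi\|^2\le C\sigma^2\{\mathrm{KL}+h(s(\phi))\}.$$

The covariance of $P_0$ is at least $\sigma^2I$, so (3) also applies to the pair $P_0,P_\phi$. Choose coordinates in which $P_0=N(0,I)$, $V_\phi^{-1}=\mathrm{diag}(\lambda_i)$ and $\mu_\phi=w$. For this pair,

$$E_0\mathcal E=2\sum_i\frac{(\lambda_i-1)^2+\lambda_i^2w_i^2}{1+\lambda_i}\le4\sum_i(\lambda_i-1-\log\lambda_i+\lambda_iw_i^2)=8\,\mathrm{KL}.$$

Here we used $\lambda-1-\log\lambda\ge(\lambda-1)^2/\{2\max(1,\lambda)\}$. Thus $E_0\|f_\phi-E(f\mid y)\|^2\le8\sigma^2\mathrm{KL}$. The triangle inequality and (2) finish the proof. $\square$

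*Proof of Theorem 3.* Rescale so that $\sigma=1$, and write $y=f+\xi$. We first adapt the deterministic inequality of Bellec (2018, Proposition 3.2) to an approximate minimizer.

The function $Q(\pi)-\frac12\|y-f_\pi\|^2$ is affine in $\pi$. Comparing $\hat\pi$ with the average of $\hat\pi$ and the point mass $\delta_\phi$ therefore gives

$$Q(\hat\pi)-Q(\delta_\phi)\le2-\tfrac14\|\tilde f-f_\phi\|^2.$$

Put $g_\psi=f_\psi-f_\phi$ and $B_\psi=A_\psi-A_\phi$. Substitute $y=f+\xi$ and use

$$\int\|g_\psi\|^2d\hat\pi=\|\tilde f-f_\phi\|^2+\int\|f_\psi-\tilde f\|^2d\hat\pi .$$

We obtain

$$\|\tilde f-f\|^2-\|f_\phi-f\|^2\le2+\sup_{\psi\in\Theta}\Big\{2(\xi'g_\psi-\mathrm{tr}B_\psi)-\tfrac14\|g_\psi\|^2\Big\}.$$

Now $g_\psi=V_\psi^{-1}u(\psi)+B_\psi\xi$, where

$$u(\psi)=\mu_\psi-f+V_\psi V_\phi^{-1}(f-\mu_\phi)$$

is polynomial of degree at most $a$. Apply Lemma 3 with $\ell=k$, $A_*=A_\phi$ and $\varepsilon=1/8$. The expression in braces is at most twice the left side of (6), minus $e_\psi/4$. With probability at least $1-e^{-x}$, it is therefore at most $C(H+x)$ for all $\psi$. $\square$

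### A.4 The lower bounds

We take $\sigma=1$ throughout.

*Proof of Theorem 4(a).* Let $J=a\lfloor k/s\rfloor$ and $L^2=\frac12\log(J+1)$. Take orthonormal vectors $v_{jl}$, for $j\le k$ and $l\le a$. Let $w_j$ be the interpolating polynomial curve of degree at most $a$ with $w_j(0)=0$ and $w_j(l)=Lv_{jl}$. Set $K_\phi=0$ and $\mu_\phi=\sum_jw_j(\phi_j)$. The oracle has zero risk.

Form $s$ disjoint groups of $\lfloor k/s\rfloor$ coordinates. Independently in each group, choose uniformly among $J+1$ possibilities: either all coordinates vanish, or exactly one takes a value in $\{1,\dots,a\}$. Set any remaining coordinates to zero.

Within a group the possible means are at least $L$ apart, and the mutual information between the choice and the data is at most $L^2/2$. For $J\ge2$, Fano's inequality shows that any rule misidentifies the choice with probability at least $1/10$. For $J=1$, this probability is a positive absolute constant. The Bayes risk is therefore at least $csL^2$. Since $8ak/s\le16J$, the claim follows. $\square$

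*Proof of Theorem 4(b).* First take $k=2$. Fix an integer $g\ge2$, put $M=2^g$, and list the vectors of $\{-1,1\}^g$ as $w_1,\dots,w_M$. Let $n=g+M(g-1)$, so that $n\le g2^g$.

Draw $f=(w_i,z)\in\mathbb R^n$, with $i$ uniform and $z\sim N(0,nI_{n-g})$ independent of $i$. Let $c_0>0$ be the Bayes risk for estimating one uniform sign in standard normal noise. Every estimator has average risk at least

$$c_0g+(n-g)\frac n{n+1}\ge c_0g+n-g-1.\tag{10}$$

Let $U_i^0=\{(v,0):v\perp w_i\}$, a subspace of dimension $g-1$. The orthogonal projection onto $(U_i^0)^\perp$ has risk $n-g+1$ at every $f=(w_i,z)$. We now approximate all $M$ of these projections with two penalties.

Tilt each $U_i^0$ slightly towards its own block of $g-1$ coordinates among the last $n-g$. This gives linearly independent subspaces $U_1,\dots,U_M$. Choose an invertible matrix $L$ that maps them onto disjoint coordinate blocks. Let $\Pi_1,\dots,\Pi_M$ be the projections onto these blocks, and let $\Pi_0$ project onto the remaining coordinates. For $t>1$, choose $X_1$ and $X_2$ with

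$$X_1X_1'=L'\Big(\sum_{j=0}^Mt^{2j}\Pi_j\Big)L,\qquad X_2X_2'=L'\Big(\sum_{j=0}^Mt^{-2j}\Pi_j\Big)L.$$

At $\phi=(t^{-2i-1},t^{2i-1})$ we have

$$K_\phi=\sum_{j=0}^M\big(t^{2(j-i)-1}+t^{2(i-j)-1}\big)L'\Pi_jL.$$

The coefficient is $2/t$ for $j=i$, and at least $t$ otherwise. So as $t\to\infty$, $A_\phi$ tends to the orthogonal projection onto $U_i^\perp$.

The prior average of the risk is continuous in these $M$ smoother matrices. Take the tilt small and then $t$ large. The prior average of $\inf_\phi E\|f_\phi-f\|^2$ is then at most $n-g+2$. By (10), every estimator has average regret at least $c_0g-3$.

For general $k$, take the direct sum of $\lfloor k/2\rfloor$ copies, each with its own two penalties, under the product prior. Choose the largest $g$ with $\lfloor k/2\rfloor g2^g\le N$. Fill any unused coordinates and any unused design matrix with zeros. The average regret is at least $\lfloor k/2\rfloor(c_0g-3)$, which is at least $ck\log(N/k)$ when $N\ge Ck$. $\square$

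*Proof of Theorem 5.* Put $u=y_0/\sqrt\tau$. Up to an additive constant, minus twice the log-likelihood is

$$\log\det(D+I/\tau)+u'(D+I/\tau)^{-1}u+\sum_{i=1}^m\big\{\log\det(I+D)+y_i'(I+D)^{-1}y_i\big\}.$$

If $\lambda_{\min}(D)\ge1/3$, this is at least $-2\log3$, and adding the penalty cannot decrease it.

Let $\tau\to\infty$ with $m$ fixed. The vector $u$ is bounded in probability. At the positive definite matrix $D=uu'+I/\tau$, the penalized criterion is therefore at most $-\log\tau+O_P(1)$. Hence, for large $\tau$, we have $\lambda_{\min}(\hat D)<1/3$ with probability at least $3/4$.

The vectors $y_1,\dots,y_m$ are independent $N(0,2I_2)$. So for $m\ge C$, we have $\sum_{i=1}^my_iy_i'\succeq mI_2$ with probability at least $3/4$.

Suppose both events occur, and let $v$ be a unit eigenvector of $\hat D$ with eigenvalue below $1/3$. For subject $i\ge1$, the plug-in and oracle predictors differ by $\{\frac12I-(I+\hat D)^{-1}\}y_i$. The component of this vector along $v$ has absolute value at least $|v'y_i|/4$. The total squared difference is thus at least $m/16$, with probability at least $1/2$. By (2), the excess risk is at least $m/32\ge N/100$. $\square$
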